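# Sampling Inequalities at the Landau Density for Random Points, with Applications to Infinitely Smooth Kernels and Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract**

For randomly drawn points, sampling inequalities based on the fill distance lose a logarithm and an unspecified constant factor in the number of data. We prove inequalities for independent random points that hold up to Landau's density, which no point set can surpass.

On the $d$-torus, $N$ uniform points control, with high probability, the trigonometric polynomials with $(1-\varepsilon)N$ frequencies filling a dilate of a fixed symmetric convex body. The best constant from $\ell_p$ to $L_p$ is $\exp(\Theta((\log N)^{1/d}))$. For $d\ge2$ and $q<p$, the constant from $\ell_p$ to $L_q$ is bounded.

On bounded domains with a cone condition we consider worst-case $L_q$-recovery in isotropic, non-analytic Hilbert–Sobolev spaces of infinite order with regular weights and embedding constants $E(j)$. For $q\ge2$, random points match optimal linear measurements up to a constant factor in their number if and only if $\log E(j)=O(j^{d+1})$. If $\log E(j)=o(j^{d+1})$, as for Gevrey classes, or if $q<2\le d$, the factor is $1+\varepsilon$ for a density that is uniform apart from a thin boundary layer.

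**Keywords:** random sampling, Landau density, Sobolev spaces of infinite order, Gevrey kernels, optimal recovery, least squares

**Classification:** 41A25, 41A63, 42C15, 60G55, 65D12, 94A20

## 1 Introduction

A sampling inequality bounds a function on a domain $\Omega\subset\mathbb R^d$ by a small multiple of a strong norm plus a multiple of its values on a finite set $X$. Applied to a residual, it gives an error bound for every stable method that nearly fits the data.

Rieger and Zwicknagl [20] proved such inequalities for spaces $\mathcal H(\Omega)$ with $\|u\|_{W_p^j(\Omega)}\le E(j)\|u\|_{\mathcal H(\Omega)}$ for all $j$. If $E(j)\le C^jj^{sj}$ with $s\ge1$ and $\Omega$ is a cube, their Theorem 4.5 reads
$$\|u\|_{L_q(\Omega)}\le e^{-c/h^{1/s}}\|u\|_{\mathcal H(\Omega)}+e^{C/h^{1/s}}\|u\|_{\ell_\infty(X)},\qquad h=\sup_{x\in\Omega}\operatorname{dist}(x,X). \tag{1}$$
One of their aims was to bound the number of training samples needed for a given accuracy. Training points are usually independent and random. For $N$ such points with a density bounded below, $h$ is of order
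$$h_N:=(\log N/N)^{1/d}.$$
Hence (1) leaves that number undetermined by a logarithm and a constant factor.

For finite smoothness the logarithm is real. In the worst case over $W_p^j$, random points have the optimal order in $L_q$ exactly when $q<p$ [14, 15]. General theorems for independent points use $N\gtrsim n\log n$ samples to control an $n$-dimensional space [9, 16]; see [2] for trigonometric polynomials. Poisson points are almost surely not a set of stable sampling for band-limited functions, whatever their intensity [3]. Oversampling by only $1+\varepsilon$ is available for specially selected points, obtained by sparsification [4, 1, 8, 10] or from quasicrystals [19]. In this paper we show that independent points need no selection to reach this limit in the spaces below, and we determine when the logarithm disappears.

Let $X$ consist of $N$ independent uniform points on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. Let $\mathcal T_t$ be the trigonometric polynomials with frequencies in $2\pi\mathbb Z^d\cap tS$, where $S=-S$ is a convex body. With $t_N=2\pi(N/|S|)^{1/d}$ we have $\dim\mathcal T_{t_N}\sim N$. For $t=(1-\varepsilon)t_N$ we prove that, with probability tending to one, all continuous $u$ satisfy
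$$\|u\|_{L_q}\le\Gamma\Big(\inf_{f\in\mathcal T_t}\|u-f\|_{L_\infty}+\|u\|_{\ell_\infty(X)}\Big),\qquad
\Gamma=\begin{cases}C,& q<\infty,\ d\ge2,\\ e^{C(\log N)^{1/d}},& q=\infty.\end{cases} \tag{2}$$
Both the frequency $t_N$ and the order of $\log\Gamma$ for $q=\infty$ are optimal.

Our main application concerns native spaces of infinitely smooth, non-analytic kernels on bounded domains with a cone condition. The precise assumptions are in Section 5. We compare interpolation at $N$ random points with the best method that uses arbitrary linear measurements. For $q\ge2$, Theorem 6.1 shows that the points are worth a fixed fraction of $N$ optimal measurements if and only if
$$E(j)\le\exp(Cj^{d+1}).$$
For $q<2$ they always are. If $\log E(j)=o(j^{d+1})$, or if $q<2\le d$, they are worth $(1-\varepsilon)N$ optimal measurements, provided a small fraction of them is drawn near the boundary and the rest uniformly. Oversampling near the boundary was used for sampling inequalities in [21]. A second application is weighted least squares on $\mathbb T^d$, $d\ge2$, without logarithmic oversampling.

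The proof has three steps. A Poisson process above Landau's density is a uniqueness set. Consequently, in a large cube, only a small fraction of the band-limited functions, counted by dimension, can nearly vanish on it. Finally, a single function that is exponentially small on the points would produce too many such functions when multiplied by polynomials. Counting dimensions by traces goes back to Landau [17]. The exchange of variables in Lemma 2.1 is an instance of mass transport [18]. Completeness theorems for other point processes can be found in [22, 11, 7].

The constants coming from Section 2 are not effective. Analytic kernels on bounded domains are not covered by Theorem 6.1, and we do not determine the exact factor when $\log E(j)\asymp j^{d+1}$.

Throughout, *w.h.p.* means with probability tending to one as $N\to\infty$. The constants $c,C>0$ may change from line to line and never depend on $N$ or on the function being estimated. We write $|\cdot|$ for both the Euclidean norm and Lebesgue measure, $B(x,r)$ for closed balls, $v_d=|B(0,1)|$, and $\mathbb P_j$ for the polynomials of degree at most $j$.

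## 2 Estimates for Poisson Points

For a compact set $S\subset\mathbb R^d$, the *Landau density* is $D(S)=|S|/(2\pi)^d$. Let $PW(S)$ and $\mathcal B(S)$ consist of the square integrable and the bounded functions, respectively, with Fourier transform supported in $S$. These functions are entire. The reproducing kernel $\kappa_x$ of $PW(S)$ satisfies $\|\kappa_x\|_2^2=D(S)$. We denote by $\Pi_\nu$ a Poisson process of constant intensity $\nu$ on $\mathbb R^d$.

**Lemma 2.1** *If $\nu>D(S)$, then almost surely no nonzero $f\in PW(S)$ vanishes on $\Pi_\nu$.*

**Proof:** For a locally finite set $Y$, let $R_Y$ be the reproducing kernel of $I_Y=\{f\in PW(S):f|_Y=0\}$. The number $R_Y(0,0)$ decreases when $Y$ grows, and if $R_Y(z,z)>0$, then
$$R_Y(0,0)-R_{Y\cup\{z\}}(0,0)=|R_Y(0,z)|^2/R_Y(z,z).$$
So $G(s)=\mathbb E\,R_{\Pi_s}(0,0)$ is nonnegative and nonincreasing, with $G(0)=D(S)$.

Suppose that $I_{\Pi_\nu}\ne\{0\}$ with positive probability. Fix $s<\nu$ and write $R=R_{\Pi_s}$. The event $I_{\Pi_s}\neq\{0\}$ is translation invariant and has positive probability, so by ergodicity it has probability one. A nonzero analytic function vanishes only on a null set. Hence, almost surely, $R(z,z)>0$ for almost all $z$. By stationarity, $R(0,0)>0$ almost surely.

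We obtain $\Pi_{s+\delta}$ by adding an independent copy of $\Pi_\delta$. Retaining only the event that this copy has exactly one point in a ball $B$ about the origin gives
$$G(s)-G(s+\delta)\ge\delta e^{-\delta|B|}\int_B\mathbb E\,\frac{|R(0,z)|^2}{R(z,z)}\,dz=\delta e^{-\delta|B|}\,\mathbb E\int_B\frac{|R(-z,0)|^2}{R(0,0)}\,dz .$$
The equality uses stationarity. Since $\int_{\mathbb R^d}|R(z,0)|^2dz=R(0,0)$, the last expectation tends to $1$ as $B$ exhausts $\mathbb R^d$. Thus $G'(s)\le-1$ wherever the derivative exists. As $G$ is monotone, $G(\nu)\le D(S)-\nu<0$, a contradiction. $\square$

Now fix $\nu>D(S)$ and write $\Pi=\Pi_\nu$ and $Q_R=[-R,R]^d$. For $M\in\mathbb N$ we define
$$\Delta_M(x)=\inf_{(a_y)}\Big\{\Big\|\kappa_x-\sum_{y\in\Pi\cap B(x,M)}a_y\kappa_y\Big\|_2^2+\frac1M\Big(\sum_y|a_y|\Big)^2\Big\}.$$
This is a stationary field with values in $[0,D(S)]$. By Lemma 2.1 the $\kappa_y$, $y\in\Pi$, almost surely span a dense subspace. Dominated convergence gives
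$$\mathbb E\,\Delta_M(0)\to0\qquad(M\to\infty). \tag{3}$$

**Lemma 2.2** *Let $V\subset PW(S)$ be a finite-dimensional subspace such that all $g\in V$ satisfy*
$$\int_{Q_R}|g|^2\ge\tfrac12\|g\|_2^2\qquad\text{and}\qquad\max_{\Pi\cap Q_{R+M}}|g|\le M^{-1/2}\|g\|_2 .$$
*Then $\dim V\le4\int_{Q_R}\Delta_M$.*

**Proof:** For $x\in Q_R$, $g\in V$ and any coefficients as above,
$$|g(x)|\le\|g\|_2\Big(\big\|\kappa_x-\textstyle\sum a_y\kappa_y\big\|_2+M^{-1/2}\sum|a_y|\Big).$$
Hence an orthonormal basis $(g_i)$ of $V$ satisfies $\sum_i|g_i(x)|^2\le2\Delta_M(x)$. Integrate over $Q_R$. $\square$

For the rest of the paper, fix a Schwartz function $\varphi$ with $\varphi(0)=1$ whose Fourier transform is even, nonnegative and supported in $B(0,1)$. Then $|\varphi|\le1$ on $\mathbb R^d$, $\varphi\ge\cos1>\frac12$ on $B(0,1)$, and $|\varphi(v)|\le C_0(1+|v|)^{-d-2}$.

**Theorem 2.3** *Let $S$ be compact and $\nu>D(S)$. There are $C_1\ge1$, $c_1>0$ and events $G_j$, $j\in\mathbb N$, determined by $\Pi$, with $\Pr(G_j)\ge1-e^{-c_1j^d}$ and the following property. On $G_j$, every $F\in\mathcal B(S)$ whose modulus attains its supremum at a point of $B(0,j)$ satisfies*
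$$\|F\|_\infty\le C_1^{\,j}\max_{\Pi\cap B(0,C_1j)}|F| .$$

**Proof:** Choose $\eta\in(0,1]$ such that $S'=S+B(0,\eta)$ has $D(S')<\nu$, and put $b=\max_{\xi\in S'}|\xi|$. Let $|F(x_0)|=\|F\|_\infty=1$ with $|x_0|\le j$. For $p\in\mathbb P_j$ we set $\|p\|=\max_{B(0,1)}|p|$ and
$$g_p(x)=F(x)\,p(v)\,\varphi(v)^j,\qquad v=\eta x/j .$$
The factor $p(v)\varphi(v)^j$ is a Schwartz function of $x$ with spectrum in $B(0,\eta)$. So $g_p\in PW(S')$.

We first bound $\|g_p\|_2$ from below. Let $v_0=\eta x_0/j$, and take $v_1\in B(0,1)$ with $|p(v_1)|=\|p\|$. Consider the complex line $v=v_0+\zeta(v_1-v_0)$ and means over the circle $|\zeta|=1$. By subharmonicity, the mean of $\log|F\varphi^j|$ is at least $-j\log2$. Factor $p=a\prod_i(\zeta-\zeta_i)$ on this line. The mean of $\log|p|$ is
$$\log\Big(|a|\prod_i\max(1,|\zeta_i|)\Big)\ge\log|p(v_1)|-j\log2 .$$
Therefore $|g_p(z)|\ge4^{-j}\|p\|$ at some $z\in\mathbb C^d$ with $|\operatorname{Im}z|\le2j/\eta$. Every $g\in PW(S')$ satisfies $|g(z)|\le D(S')^{1/2}e^{b|\operatorname{Im}z|}\|g\|_2$, so
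$$\|p\|\le C^j\|g_p\|_2 .$$
In particular, $V=\{g_p:p\in\mathbb P_j\}$ has dimension $\binom{j+d}{d}>j^d/d!$.

Chebyshev's growth bound on lines through the origin gives $|p(v)|\le2^j(1+|v|)^j\|p\|$ for real $v$. Hence
$$|g_p(x)|\le C_2^{\,j}\,|F(x)|\,(1+|v|)^{-(d+1)j}\,\|g_p\|_2,\qquad x\in\mathbb R^d, \tag{4}$$
with $C_2$ independent of $j$ and $F$. For $L\in\mathbb N$ it follows that
$$\int_{\mathbb R^d\setminus Q_{Lj}}|g_p|^2\le\Big(\frac{C_2}{\eta L}\Big)^{2j}\Big(\frac j\eta\Big)^d\|g_p\|_2^2\int_{\mathbb R^d}(1+|v|)^{-2d}dv .$$
We fix $L$ so that this is at most $\frac12\|g_p\|_2^2$ for all $j\ge1$.

Put $\gamma=1/(8\,d!\,(2L)^d)$. By (3), applied to $S'$, we can fix $M$ with $\mathbb E\,\Delta_M(0)\le\gamma$. Let $G_j$ be the event
$$\int_{Q_{Lj}}\Delta_M\le2\gamma(2Lj)^d=\frac{j^d}{4\,d!}.$$
The integral is a sum of $(2Lj)^d$ integrals over unit lattice cubes, each with values in $[0,D(S')]$. Cubes whose corners agree modulo $2M+2$ give independent terms. Hoeffding's inequality for a bounded number of independent families [13, Theorem 2.1] yields $\Pr(G_j)\ge1-e^{-c_1j^d}$.

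Suppose that $G_j$ occurs and that $|F|\le M^{-1/2}C_2^{-j}$ on $\Pi\cap Q_{Lj+M}$. By (4), Lemma 2.2 applies to $V$ and gives $\dim V\le j^d/d!$, which is false. So $|F|>M^{-1/2}C_2^{-j}$ at some point of $\Pi\cap Q_{Lj+M}$, and the claim follows. $\square$

The next theorem takes over the role that local polynomial reproduction plays in [20]. We write $w(x)=(1+|x|)^{-d-1}$. A maximum over an empty set is zero.

**Theorem 2.4** *Let $S$ be compact and $\nu>D(S)$. There is a function $\Lambda:\mathbb R^d\to[1,\infty)$, determined by $\Pi$, constant on unit lattice cubes and commuting with integer translations of $\Pi$, such that*
$$\Pr(\Lambda(x)>e^r)\le Ce^{-cr^d},\qquad r\ge0. \tag{5}$$
*Almost surely, all $f\in\mathcal B(S)$, $x\in\mathbb R^d$ and $R\ge0$ satisfy*
$$|f(x)|\le\Lambda(x)\Big(\max_{y\in\Pi,\ |y-x|<R}w(x-y)|f(y)|+e^{-cR}\|f\|_\infty\Big). \tag{6}$$

**Proof:** Choose $\eta>0$ with $D(S+B(0,2\eta))<\nu$ and apply Theorem 2.3 to this larger set. For $n\in\mathbb Z^d$, let $J(n)$ be the least integer $j\ge\sqrt d$ for which $G_j$ holds for $\Pi-n$. Then $\Pr(J(n)>s)\le Ce^{-cs^d}$. For $x\in n_0+[0,1)^d$ we put
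$$\Lambda_0(x)=\sup_{n\in\mathbb Z^d}(eC_1)^{J(n)}(1+|n-n_0|)^{-A}.$$
For $r\ge1$, a union bound gives
$$\Pr(\Lambda_0(x)>e^r)\le C\sum_ne^{-c'(r+A\log(1+|n|))^d}\le Ce^{-c'r^d}\sum_n(1+|n|)^{-c'A},$$
where $c'$ does not depend on $A$. We take $A=(d+1)/c'$. Then every constant multiple of $\Lambda_0$ satisfies (5).

Choose $a>0$ such that $|\varphi(v)|\le1/e$ for $|v|\ge\eta/a$, and let $m=\lfloor aR\rfloor$. Set
$$F(z)=f(z)\,\varphi(\eta(z-x))\,\varphi(\eta(z-x)/m)^m,$$
omitting the last factor if $m=0$. That factor has modulus at most $e^{1-aR}$ for $|z-x|\ge R$.

We may assume $f(x)\ne0$. The function $F$ lies in $\mathcal B(S+B(0,2\eta))$ and vanishes at infinity, so $|F|$ attains its supremum in some cube $n+[0,1)^d$. By Theorem 2.3 there is $y\in\Pi$ with $|y-n|\le C_1J(n)$ and
$$|f(x)|=|F(x)|\le C_1^{J(n)}|F(y)| .$$
We have $1+|n-n_0|\le CJ(n)(1+|y-x|)$. Since $\varphi$ is a Schwartz function and $J^A\le Ce^J$,
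$$C_1^{J(n)}|\varphi(\eta(y-x))|\le C\,C_1^{J(n)}(1+|y-x|)^{-A}w(x-y)\le C\Lambda_0(x)\,w(x-y).$$
The cases $|y-x|<R$ and $|y-x|\ge R$ give the two terms in (6), with $\Lambda=C\Lambda_0$. $\square$

**Remark 2.5** For $d\ge2$, (5) implies that all moments of $\Lambda(x)$ are finite, however close $\nu$ is to $D(S)$. This is the source of the condition $d\ge2$ below.

## 3 Estimates in the Interior and on the Torus

Let $\Omega\subset\mathbb R^d$ be open and bounded. Let $X$ consist of $N$ independent points in $\Omega$ with a density $\rho\ge\rho_0>0$. For a convex body $S=-S$ we set
$$t_N=2\pi(N\rho_0/|S|)^{1/d},\qquad\text{so that}\quad D(t_NS)=N\rho_0 . \tag{7}$$
Given a frequency $t$, we use the maximal functions
$$f^*_X(x)=\max_{y\in X}w(t(x-y))|f(y)|,\qquad f^*(x)=\sup_{y\in\mathbb R^d}w(t(x-y))|f(y)| .$$

**Theorem 3.1** *Let $0<\varepsilon<1$, $t=(1-\varepsilon)t_N$ and $1\le s<\infty$. W.h.p. there is a function $\Lambda_X\ge1$ on $\Omega$ such that*
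$$|f(x)|\le\Lambda_X(x)\Big(f_X^*(x)+e^{-ct\operatorname{dist}(x,\partial\Omega)}\|f\|_{L_\infty(\mathbb R^d)}\Big)$$
*for all $f\in\mathcal B(tS)$ and $x\in\Omega$, and*
$$\sup_\Omega\Lambda_X\le e^{C(\log N)^{1/d}},\qquad\|\Lambda_X\|_{L_s(\Omega)}\le C\ \text{ if }d\ge2. \tag{8}$$

**Proof:** Regard $X$ as the start of an infinite independent sequence, and let $N'$ be an independent Poisson variable with mean $(1-\varepsilon/2)N$. W.h.p. $N'\le N$. The first $N'$ points form a Poisson process. We thin it to the constant intensity $(1-\varepsilon/2)N\rho_0$, continue it independently outside $\Omega$, and dilate it by $t$. The result is $\Pi_\nu$ with
$$\nu=(1-\varepsilon/2)(1-\varepsilon)^{-d}D(S)>D(S),$$
which does not depend on $N$. If $N'\le N$, its points in $t\Omega$ belong to $tX$.

Apply (6) to $f(\cdot/t)$ with $R=t\operatorname{dist}(x,\partial\Omega)$, and put $\Lambda_X(x)=\Lambda(tx)$. The set $t\Omega$ meets $O(N)$ unit lattice cubes, so (5) and a union bound give the first estimate in (8). For $d\ge2$, the ergodic theorem shows that the averages of $\Lambda^s$ over growing cubes converge to $\mathbb E\,\Lambda(0)^s<\infty$. This gives the second estimate. $\square$

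Lower bounds will come from the following standard fact.

**Lemma 3.2** *W.h.p. $\Omega\setminus X$ contains a ball of radius $ch_N$.*

**Proof:** For small $c$, the set $\Omega$ contains at least $4N/\log N$ disjoint balls of this radius. At least half of them have probability at most $\log N/(2N)$. Each of these is empty with probability at least $(1-o(1))N^{-1/2}$, and the events are pairwise negatively correlated. So the number of empty balls has a mean that tends to infinity and a variance at most its mean. $\square$

On $\mathbb T^d$ we take uniform points, $\rho_0=1$, and use the periodic distance in $f_X^*$.

**Theorem 3.3** *Let $0<\varepsilon<1$, $t=(1-\varepsilon)t_N$ and $1\le q\le p\le\infty$. Let $\Gamma_{p,q}$ be the best constant in*
$$\|f\|_{L_q(\mathbb T^d)}\le\Gamma_{p,q}\,N^{-1/p}\|f\|_{\ell_p(X)},\qquad f\in\mathcal T_t .$$
*Then w.h.p.*
$$e^{c(\log N)^{1/d}}\le\Gamma_{p,p}\le e^{C(\log N)^{1/d}},\qquad\text{and}\qquad\Gamma_{p,q}\le C\ \text{ if }q<p\text{ and }d\ge2 .$$

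**Proof:** Apply Theorem 3.1 to the $2^d$ fundamental cubes $a+(0,1)^d$, $a\in\{0,\frac12\}^d$. Every point of $\mathbb T^d$ has distance at least $\frac14$ from the boundary in one of them. We obtain a function $\Lambda_X$ on $\mathbb T^d$ that satisfies (8) and
$$|f|\le\Lambda_X\,(f_X^*+e^{-ct}\|f\|_\infty),\qquad f\in\mathcal T_t .$$
The quantity $e^{-ct}\sup\Lambda_X$ decays faster than any power of $N$. So for large $N$ and every $x$,
$$\|f\|_\infty\le2\sup\Lambda_X\cdot\|f\|_{\ell_\infty(X)}\le2\sup\Lambda_X\cdot(1+t\sqrt d)^{d+1}f_X^*(x).$$
Substituting this into the previous estimate gives
$$|f(x)|\le2\Lambda_X(x)f_X^*(x),\qquad f\in\mathcal T_t,\ x\in\mathbb T^d. \tag{9}$$
Since $\|f_X^*\|_{L_p}\le Ct^{-d/p}\|f\|_{\ell_p(X)}$ and $t^d\asymp N$, both upper bounds follow from (8) and Hölder's inequality.

For the lower bound, let $B(z,r)$ with $r=ch_N$ be an empty ball, and let $B(0,b)\subset S$. Put
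$$m=\lfloor btr/(eC_0)\rfloor\asymp(\log N)^{1/d},\qquad F(x)=\varphi(bt(x-z)/m)^m .$$
Then $F(z)=1$ and $|F(x)|\le(r/(e|x-z|))^m$. The periodization $f$ of $F$ lies in $\mathcal T_t$, and $|f(z)|\ge\frac12$ for large $N$. Nikolskii's inequality gives $\|f\|_{L_p}\ge cN^{-1/p}$. By Chernoff's bound, w.h.p. no ball of radius $r$ contains more than $C\log N$ points of $X$. Hence $\|f\|_{\ell_1(X)}\le Ce^{-m}\log N$, and $\Gamma_{p,p}\ge ce^m/\log N$. $\square$

**Corollary 3.4** *Inequality (2) holds w.h.p. for all $u\in C(\mathbb T^d)$.*

**Proof:** Use Theorem 3.3 with $p=\infty$ and $\|f\|_{\ell_\infty(X)}\le\|u-f\|_\infty+\|u\|_{\ell_\infty(X)}$. $\square$

**Remark 3.5** For $t=(1+\varepsilon)t_N$ and large $N$ we have $\dim\mathcal T_t>N$, so (2) fails for every set of $N$ points and every $\Gamma$. For $d=1$ the function constructed above is $O(N^{-c})$ on $X$. Thus $\Gamma_{\infty,q}$ is unbounded for large finite $q$, and the condition $d\ge2$ cannot be dropped.

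## 4 Estimates on Domains Obeying a Cone Condition

From now on $\Omega$ is open and bounded, and each $x\in\Omega$ is the vertex of a cone in $\Omega$ with fixed radius $r_0$ and fixed angle. Theorem 3.1 gives no information near $\partial\Omega$. There we use Taylor polynomials as in [20], with a probabilistic condition in place of the fill distance. Functions in Sections 4 to 6 are real-valued.

Call a cube $Q\subset\Omega$ *$m$-norming* if $\max_Q|p|\le(8d)^m\max_{X\cap Q}|p|$ for all $p\in\mathbb P_m$.

**Lemma 4.1** *There are $C,c>0$, depending only on $d$, with the following property. If $m\geq1$, $\rho\ge\rho_1$ on $Q$ and $N\rho_1|Q|\ge Cm^d$, then $Q$ is $m$-norming with probability at least $1-e^{-cN\rho_1|Q|}$.*

**Proof:** The inequality of Brudnyi and Ganzburg [6] states that $\max_Q|p|\le(4d|Q|/|Z|)^m\sup_Z|p|$ for measurable $Z\subset Q$ of positive measure. Hence one of the two sets $\{x\in Q:\pm p(x)\ge(8d)^{-m}\max_Q|p|\}$ has measure at least $|Q|/4$.

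The sets $\{p\ge0\}$, $p\in\mathbb P_m$, form a class of VC dimension at most $\dim\mathbb P_m\le(2m)^d$. By the $\varepsilon$-net theorem [5], $n\ge Cm^d$ independent uniform points in $Q$ meet all sets of this class with relative measure at least $\frac14$, except with probability $e^{-cn}$. After thinning, $X\cap Q$ contains a binomial number of independent uniform points with mean $N\rho_1|Q|$. Chernoff's bound completes the proof. $\square$

We write $|\nabla^mu|$ for the Euclidean norm of the full tensor of derivatives of order $m$.

**Theorem 4.2** *Let $U\subset\Omega$ be measurable, $0<r_1\le r_0$ and $\rho_1>0$, and suppose $\rho\ge\rho_1$ on $\Omega\cap B(x,r_1)$ for all $x\in U$. Let $m=m(N)\to\infty$ with $m=o(N^{1/d})$, and let $1\le s<\infty$. There are radii*
$$r_-=Cm(N\rho_1)^{-1/d},\qquad r_+\le C\big(m+(\log N)^{1/d}\big)(N\rho_1)^{-1/d}$$
*and, w.h.p., a function $r:U\to[r_-,r_+]$ with $\|(r/r_-)^{m+d+1}\|_{L_s(U)}\le C^m$, such that all $u\in C^m(\Omega)$ and $x\in U$ satisfy*
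$$|u(x)|\le C^m\Big(\max_{X\cap B(x,r(x))}|u|+\Big(\frac{r(x)}m\Big)^m\sup_{\Omega\cap B(x,r(x))}|\nabla^mu|\Big). \tag{10}$$
*The constants depend only on $\Omega$ and $s$.*

**Proof:** There is $a>0$ such that, for $r\le r_0$, the cone at $x$ truncated at radius $r$ contains a cube of the grid with mesh $ar$. Call $r$ *good at $x$* if all cubes of this grid inside $\Omega\cap B(x,r)$ are $m$-norming. The number of these cubes is bounded.

Choose the constant in $r_-$ large. By Lemma 4.1, a cube belonging to $x\in U$ and to the radius $2^ir_-\le r_1$ then fails to be norming with probability at most $\exp(-2^{id}m^d)$. Let $r_+=2^ir_-$ for the least $i\ge0$ with $2^{id}m^d\ge2\log N$. Then $r_+\to0$, and there are $O(N)$ cubes at this scale. So w.h.p. $r_+$ is good at every $x\in U$.

Let $r(x)$ be the least radius $2^ir_-\le r_+$ that is good at $x$, or $r_+$ if there is none. Since $m+d+1\le(d+2)m$,
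$$\mathbb E\,(r(x)/r_-)^{s(m+d+1)}\le1+C\sum_{i\ge0}\Big(2^{(i+1)s(d+2)}e^{-2^i}\Big)^m\le C^m .$$
Integration over $U$ and Markov's inequality give the $L_s$-bound with probability at least $1-2^{-m}$.

Finally, let $p$ be the Taylor polynomial of $u$ at $x$ of degree $m-1$, and let $Q$ be a norming cube in the cone of radius $r=r(x)$. Chebyshev's growth bound gives
$$|u(x)|=|p(x)|\le C^m\max_Q|p|\le(8dC)^m\max_{X\cap Q}|p| .$$
On the cone, $|u-p|\le(er/m)^m\sup|\nabla^mu|$. This proves (10). $\square$

**Remark 4.3** If $X$ is instead the part in $\Omega$ of a regular grid with mesh $\ell$, then (10) holds with $r(x)=Cm\ell$, as long as this is at most $r_0$. In the last step one uses tensor product interpolation at $(m+1)^d$ grid points, whose Lebesgue constant is at most $C^m$.

## 5 Kernels and Native Spaces

Let $k:[1,\infty)\to[0,\infty)$ be continuous, nondecreasing and unbounded. We assume that $t^{-\gamma}k(t)$ is nonincreasing for large $t$, for some $\gamma\in(0,1)$. Put
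$$\omega(t)=\int_1^tk(s)\,\frac{ds}s\quad(t\ge1),\qquad\omega(t)=0\quad(0\le t\le1).$$
We consider radial kernels $K$ with $\widehat K(\xi)\asymp e^{-2\omega(|\xi|)}$. The norm of the native space $\mathcal N_K(\mathbb R^d)$ is equivalent to $\|e^{\omega(|\cdot|)}\widehat u\|_2$. The space $\mathcal N=\mathcal N_K(\Omega)$ consists of the restrictions to $\Omega$, and each of its elements has an extension with the same norm [23, Chapter 10].

The number $k(t)$ is the order of smoothness at frequency $t$. The choice $k(t)=\gamma t^\gamma$ gives a Gevrey class of order $1/\gamma$. The choices $k(t)=(\log t)^\alpha$, $\alpha>0$, give spaces close to those of finite order.

The rates are expressed by
$$\Psi_q(t)=t^{d(1/2-1/q)_+}e^{-\omega(t)},\qquad1\le q\le\infty.$$
Since $\omega$ is convex in $\log t$, we have for $s>0$ and $b,t\ge1$
$$e^{-\omega(s)}\le(t/s)^{k(t)}e^{-\omega(t)},\qquad\Psi_q(bt)\le b^{d/2-k(t)}\Psi_q(t). \tag{11}$$
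So $\Psi_q$ is eventually strictly decreasing. Moreover $k(bt)\asymp k(t)$ for fixed $b$, so a factor $e^{o(k(t))}$ is absorbed by any fixed relative change of $t$.

**Lemma 5.1** *Let $\|u\|_{\mathcal N_K(\mathbb R^d)}\le1$, $b\ge1$, $k(t)\ge d$ and $m=\lceil k(t)\rceil$. Write $u=f+g$, where $\widehat f$ is the part of $\widehat u$ in $B(0,bt)$. Then for $2\le q\le\infty$, with $C$ independent of $b$ and $t$,*
$$\|g^*\|_{L_q}\le Cb^{d-k(t)}\Psi_q(t),\qquad\|(\nabla^mf)^*\|_{L_q}\le Cb^{d+1}t^m\Psi_q(t).$$

**Proof:** Every function $v$ with values in a Euclidean space satisfies
$$\|v^*\|_{L_q}\le C_d\,t^{d(1/2-1/q)}\big\|(1+|\xi|/t)^d\,\widehat v\big\|_2 .$$
To see this, scale to $t=1$. By Sobolev's embedding, the suprema of $|v|$ over the unit lattice cubes have $\ell_2$-norm at most $C_d\|v\|_{W_2^d}$. The function $v^*$ is dominated by the convolution of this sequence with a fixed summable one.

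By (11), we have
$$(1+s/t)^de^{-\omega(s)}\le2^db^{d-k(t)}e^{-\omega(t)}\quad(s\ge bt),\qquad(1+s/t)^ds^me^{-\omega(s)}\le2^db^{d+1}t^me^{-\omega(t)}\quad(s\le bt).$$
Now take $v=g$ and $v=\nabla^mf$. $\square$

**Lemma 5.2** *There is $c_0>0$, depending only on $\Omega$ and $q$, with the following property. Let $U$ and $\rho_1$ be as in Theorem 4.2, and let $t=t(N)\to\infty$ with $t\le c_0(N\rho_1)^{1/d}$. If $q\ge2$, assume also $th_N\le c_0\rho_1^{1/d}k(t)$. Then w.h.p. all $u\in\mathcal N$ satisfy*
$$\|u\|_{L_q(U)}\le\tfrac12\Psi_q(t)\|u\|_{\mathcal N}+e^{Ck(t)}\|u\|_{\ell_\infty(X)} .$$

**Proof:** Let $\|u\|_{\mathcal N}=1$. Extend $u$ and split it as in Lemma 5.1. We have $m=O(t^\gamma)=o(N^{1/d})$, so Theorem 4.2 applies.

If $q<2$, take $1/s=1/q-1/2$ and put $\bar r=r_-$. If $q\ge2$, enlarge $r(x)$ to the constant $\bar r=r_+$, which preserves (10). Set $z(x)=r(x)/\bar r\ge1$ and $\vartheta=t\bar r/m$. The hypotheses give $\vartheta\le Cc_0$, and we may assume $\vartheta\le1$.

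The supremum of a function over $B(x,r(x))$ is at most $(1+tr(x))^{d+1}\le(2mz(x))^{d+1}$ times its maximal function at $x$. We apply (10) to $f$ and use $|f|\le|u|+|g|$ on $X$. This gives, on $U$,
$$|u|\le C^m\|u\|_{\ell_\infty(X)}+C^mz^{m+d+1}\big(g^*+\vartheta^mt^{-m}(\nabla^mf)^*\big).$$
Lemma 5.1, together with Hölder's inequality if $q<2$, yields
$$\|u\|_{L_q(U)}\le C_3^m\|u\|_{\ell_\infty(X)}+C\,C_3^m\,b^{d+1}\big(b^{1-m}+\vartheta^m\big)\Psi_q(t),$$
where $C_3\ge1$ depends only on $\Omega$ and $q$. Take $b=2C_3$, and $c_0$ so small that $\vartheta\le1/b$. The coefficient of $\Psi_q(t)$ is then $O(2^{-m})$. $\square$

Let $t_N$ be given by (7) with $S=B(0,1)$. For large $N$, let $\sigma_N$ be the largest solution of
$$\sigma h_N=k(\sigma).$$
Then $\sigma_N\to\infty$. It is the frequency at which the largest holes of $X$ begin to matter.

**Theorem 5.3** *Let $1\le q\le\infty$ and $\rho\ge\rho_0>0$. W.h.p. the sampling inequality*
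$$\|u\|_{L_q(\Omega)}\le\Psi_q(\tau)\|u\|_{\mathcal N}+e^{Ck(\tau)}\|u\|_{\ell_\infty(X)}\qquad\text{for all }u\in\mathcal N \tag{12}$$
*holds in each of the following cases.*

*(a) $\tau=ct_N$ if $q<2$, and $\tau=c\min\{t_N,\sigma_N\}$ if $q\ge2$, for a small constant $c$.*

*(b) $\tau=(1-\varepsilon)t_N$ for any fixed $\varepsilon\in(0,1)$, under two conditions. First, $k(t)^d/\log t\to\infty$ or $q<2\le d$. Second, $\rho\ge A\rho_0$ on $\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)<\delta\}$ for some $\delta>0$, where $A$ is a constant depending only on $\Omega$ and $q$.*

**Proof:** (a) Use Lemma 5.2 with $U=\Omega$, $\rho_1=\rho_0$ and $t=\tau$. For $q\ge2$, the assumption on $k$ gives $\tau h_N/k(\tau)\le(\tau/\sigma_N)^{1-\gamma}\le c^{1-\gamma}$.

(b) Let $U=\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)<\delta/2\}$ and $\rho_1=A\rho_0$, with $A=(2\pi/c_0)^d/v_d$. Then $\tau\le c_0(N\rho_1)^{1/d}$. If $q\ge2$, then also $\tau h_N\asymp(\log N)^{1/d}=o(k(\tau))$. So Lemma 5.2 with $t=\tau$ controls $\|u\|_{L_q(U)}$.

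On $\Omega\setminus U$ we take $t=(1-\varepsilon/2)t_N$. Let $\|u\|_{\mathcal N}=1$ and split $u$ as in Lemma 5.1 with $b=1$. Then $f\in\mathcal B(B(0,t))$, $\|f\|_\infty\le C$ and $f_X^*\le\|u\|_{\ell_\infty(X)}+g^*$. Theorem 3.1 gives
$$|u|\le2\Lambda_X\big(\|u\|_{\ell_\infty(X)}+g^*+Ce^{-ct\delta/2}\big)\quad\text{on }\Omega\setminus U .$$
Since $\omega(t)=O(t^\gamma)$, the last term in the bracket is at most $\Psi_q(t)$ for large $N$. Let $\Gamma=\|\Lambda_X\|_{L_s(\Omega)}$ with $1/s=(1/q-1/2)_+$. Hölder's inequality and Lemma 5.1 yield
$$\|u\|_{L_q(\Omega\setminus U)}\le C\Gamma\big(\|u\|_{\ell_\infty(X)}+\Psi_q(t)\big).$$
By (8), either alternative in the first condition gives $\Gamma\le e^{o(k(\tau))}$. By (11), $C\Gamma\Psi_q(t)\le\frac12\Psi_q(\tau)$ for large $N$. Adding the two estimates proves (12). $\square$

To state the converse results we set
$$e_q(X)=\sup\{\|u\|_{L_q(\Omega)}:\|u\|_{\mathcal N}\le1,\ u|_X=0\}.$$
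Let $e_q^*(n)$ be the infimum of the same quantity when the point evaluations are replaced by $n$ arbitrary continuous linear functionals. No deterministic method using $n$ linear measurements, adaptive or not, has a worst-case error below $e_q^*(n)$. Finally, put
$$T_n=2\pi\big(n/(v_d|\Omega|)\big)^{1/d}.$$

**Theorem 5.4** *(a) For $1\le q\le\infty$, $\varepsilon>0$ and large $n$,*
$$\Psi_q((1+\varepsilon)T_n)\le e_q^*(n)\le\Psi_q(cT_n).$$
*(b) For $q\ge2$, w.h.p. $e_q(X)\ge\Psi_q(C\sigma_N)$.*

**Proof:** (a) The upper bound is attained by a regular grid. It follows from Remark 4.3 and the proof of Lemma 5.2 with $\bar r=Cmn^{-1/d}$ and $z=1$.

For the lower bound we follow Landau [17]. Let $t=(1+\varepsilon/2)T_n$, and consider the operator on $PW(B(0,t))$ with quadratic form $\int_\Omega|g|^2$. Its eigenvalues $\mu_i$ lie in $[0,1]$, and
$$\sum_i\mu_i=(1+\varepsilon/2)^dn,\qquad\sum_i\mu_i^2=\int|\kappa_0(z)|^2\,|\Omega\cap(\Omega+z)|\,dz=(1-o(1))\sum_i\mu_i .$$
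So $(1-o(1))(1+\varepsilon/2)^dn$ eigenvalues exceed $\frac12$. Given $n$ functionals, there is therefore a real subspace $V$ of dimension at least $ct^d$ on which they vanish, and whose elements satisfy $\int_\Omega|g|^2\ge\frac12\|g\|_2^2$. For an orthonormal basis $(g_i)$ of $V$, the function $H=\sum g_i^2$ satisfies $H\le Ct^d$ and $\int_\Omega H\ge\frac12\dim V$.

If $q\ge2$, choose $x\in\Omega$ with $H(x)\ge ct^d$, and then $g\in V$ with $\|g\|_2=1$ and $g(x)\ge ct^{d/2}$. Since $|\nabla g|\le Ct^{d/2+1}$, the cone condition gives $\|g\|_{L_q(\Omega)}\ge ct^{d/2-d/q}$.

If $q<2$, Khintchine's inequality provides signs for which $g=\sum\pm g_i$ satisfies
$$\|g\|_{L_1(\Omega)}\ge c\int_\Omega H^{1/2}\ge ct^{-d/2}\dim V\ge c\|g\|_2 .$$

In both cases $\|g\|_{\mathcal N}\le Ce^{\omega(t)}\|g\|_2$. Hence $e_q^*(n)\ge c\Psi_q(t)$, and (11) absorbs the constant.

(b) We place an infinite convolution, as in [12, Theorem 1.3.5], in an empty ball. Fix a compactly supported probability density whose characteristic function $\chi$ satisfies $|\chi(\xi)|\le\min(1,1/|\xi|)$. A dilate of any smooth one will do. Let $t=b\sigma_N$ with a constant $b\ge1$. Choose $t\le\tau_1\le\tau_2\le\dots$ such that, for each $s\ge t$, exactly $n(s)=\lfloor k(s)\rfloor+d+1$ of these numbers are at most $s$. Then
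$$\sum_i\frac1{\tau_i}=\int_t^\infty\frac{n(s)}{s^2}\,ds\le C\,\frac{k(t)}t\le Cb^{\gamma-1}h_N .$$
So $\prod_i\chi(\xi/\tau_i)$ is the characteristic function of a probability measure $u$ supported in a ball of radius $Ck(t)/t$. For large $b$, a translate of this ball fits into the empty ball of Lemma 3.2.

For $|\xi|\ge t$ we have
$$\prod_i|\chi(\xi/\tau_i)|\le\exp\Big(-\int_t^{|\xi|}n(s)\frac{ds}s\Big)\le e^{\omega(t)-\omega(|\xi|)}(t/|\xi|)^d .$$
Thus $u$ is a function with $\|u\|_{\mathcal N}\le Ct^{d/2}e^{\omega(t)}$. Since $\int u=1$, Hölder's inequality gives $\|u\|_{L_q}\ge c(t/k(t))^{d(1-1/q)}$. Therefore $e_q(X)\ge ck(t)^{-d}\Psi_q(t)\ge\Psi_q(2t)$ for large $N$. $\square$

## 6 Application to Smoothed Interpolation

For $f\in\mathcal N$ and $\lambda>0$, let $s_\lambda f$ minimize
$$\sum_{y\in X}|s(y)-f(y)|^2+\lambda\|s\|_{\mathcal N}^2,$$
and let $s_0f$ be the kernel interpolant. The map $f\mapsto f-s_0f$ is the orthogonal projection onto the functions vanishing on $X$. So the worst-case $L_q$-error of interpolation on the unit ball of $\mathcal N$ is $e_q(X)$, and always $e_q(X)\ge e_q^*(N)$.

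Let $E(j)$ be the norm of the embedding of $\mathcal N_K(\mathbb R^d)$ into $W_2^j(\mathbb R^d)$. Arguments of $e_q^*$ are rounded down.

**Theorem 6.1** *Let $\Omega$ be open and bounded with an interior cone condition, let $K$ be as in Section 5, and let $1\le q\le\infty$. Let $X$ consist of $N$ independent points with a density $\rho$ that is bounded below by a positive constant on $\Omega$.*

*(a) Put $n_N=N$ if $q<2$, and $n_N=\min\{N,\sigma_N^d\}$ if $q\ge2$. Then w.h.p.*
$$e_q^*(Cn_N)\le e_q(X)\le e_q^*(cn_N).$$

*(b) Let $q\ge2$. There is $c>0$ with $e_q(X)\le e_q^*(cN)$ w.h.p. if and only if $\log E(j)=O(j^{d+1})$.*

*(c) For every $\varepsilon\in(0,1)$ there is a density $\rho$, depending only on $\Omega$, $q$ and $\varepsilon$, with the following property. If $\log E(j)=o(j^{d+1})$, or if $q<2\le d$, then w.h.p.*
$$e_q^*(N)\le e_q(X)\le e_q^*((1-\varepsilon)N).$$

**Proof:** (a) Theorem 5.3(a) gives $e_q(X)\le\Psi_q(cn_N^{1/d})$, and the lower bound in Theorem 5.4(a) turns this into the right inequality. The left inequality follows from $e_q(X)\ge e_q^*(N)$, Theorem 5.4(b) and the upper bound in Theorem 5.4(a).

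(b) By Theorem A.1, the condition on $E$ is equivalent to $\liminf k(t)^d/\log t>0$. Since $t_Nh_N\asymp(\log t_N)^{1/d}$ and $t_{N+1}/t_N\to1$, this means that $\beta_N=k(t_N)/(t_Nh_N)$ is bounded away from zero. The monotonicity properties of $k$ give, for large $N$,
$$\beta_N\ge1\ \text{ if }\sigma_N\ge t_N,\qquad\frac{\sigma_N}{t_N}\le\beta_N\le\Big(\frac{\sigma_N}{t_N}\Big)^{1-\gamma}\ \text{ if }\sigma_N<t_N .$$
So the condition is equivalent to $\liminf\sigma_N/t_N>0$. If it holds, (a) applies with $n_N\asymp N$. Otherwise $\sigma_N=o(t_N)$ along a subsequence. Along it, for each $c>0$, Theorem 5.4 gives w.h.p.
$$e_q(X)\ge\Psi_q(C\sigma_N)>e_q^*(cN).$$

(c) For small $\varepsilon'>0$, let $\rho$ be the mixture of the uniform density on $\Omega$, with weight $1-\varepsilon'$, and the uniform density on $\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)<\delta\}$, with weight $\varepsilon'$. Take $\rho_0=(1-\varepsilon')/|\Omega|$. The measure of the layer tends to zero with $\delta$, so $\rho\ge A\rho_0$ on it for small $\delta$. We have $t_N=(1-\varepsilon')^{1/d}T_N$. With $n=\lfloor(1-\varepsilon)N\rfloor$ and $\varepsilon'$ small enough, Theorems A.1, 5.3(b) and 5.4(a) give
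$$e_q(X)\le\Psi_q((1-\varepsilon')t_N)\le\Psi_q((1+\varepsilon')T_n)\le e_q^*(n).\qquad\square$$

**Remark 6.2** For $\widehat K(\xi)=e^{-2|\xi|^\gamma}$ with $0<\gamma<1$, and the density in (c), we obtain w.h.p.
$$\log e_q(X)=-(1+O(\varepsilon))\,(2\pi)^\gamma\Big(\frac N{v_d|\Omega|}\Big)^{\gamma/d}.$$
No $N$ linear measurements give a larger constant. On a cube, (1) yields only the upper bound $-c(N/\log N)^{\gamma/d}$.

For $k(t)=(\log t)^\alpha$ and $q\ge2$, part (a) gives $n_N\asymp N/(\log N)^{(1-\alpha d)_+}$. The logarithmic loss known for finite smoothness thus decreases with $\alpha$ and vanishes at $\alpha=1/d$.

As in [20, 24], the discrete term in (12) tells us how much regularization is harmless.

**Corollary 6.3** *Whenever (12) holds and $0\le\lambda\le e^{-2Ck(\tau)}\Psi_q(\tau)^2$, all $f\in\mathcal N$ satisfy*
$$\|f-s_\lambda f\|_{L_q(\Omega)}\le2\Psi_q(\tau)\|f\|_{\mathcal N}.$$

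**Proof:** The case $\lambda=0$ is immediate. For $\lambda>0$, the residual is $u=\lambda(\lambda+P^*P)^{-1}f$, where $Pf=f|_X$. So $\|u\|_{\mathcal N}\le\|f\|_{\mathcal N}$. Comparing the minimizer with $s=f$ gives $\|u\|_{\ell_2(X)}\le\sqrt\lambda\|f\|_{\mathcal N}$. Insert both bounds into (12). $\square$

## 7 Application to Least Squares Learning

We return to independent uniform points $x_1,\dots,x_N$ on $\mathbb T^d$ and to $t=(1-\varepsilon)t_N$, so that $\dim\mathcal T_t\sim(1-\varepsilon)^dN$. Choose weights $W_i\ge0$ that minimize $\sum_iW_i$ subject to
$$\|f\|_{L_2}^2\le\sum_{i=1}^NW_i|f(x_i)|^2\qquad\text{for all }f\in\mathcal T_t. \tag{13}$$
This is a semidefinite program that involves only the points. Among its solutions we take the one of least Euclidean norm. Given data $y_i=u(x_i)+r_i$ with $|r_i|\le\delta$, let $\tilde u\in\mathcal T_t$ minimize $\sum_iW_i|\tilde u(x_i)-y_i|^2$.

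**Theorem 7.1** *Let $d\ge2$ and $\varepsilon,\alpha\in(0,1)$. There is $C$ such that, for large $N$, the event $G$ that (13) is feasible with $\sum_iW_i\le C$ has probability at least $1-\alpha$. For every $u\in L_2(\mathbb T^d)$,*
$$\mathbb E\big[\mathbf 1_G\|u-\tilde u\|_{L_2}^2\big]\le(1+2C)\min_{f\in\mathcal T_t}\|u-f\|_{L_2}^2+2C\delta^2 .$$

**Proof:** By (9), the numbers $4\int\Lambda_X(x)^2w(t(x-x_i))^2dx$ satisfy (13) w.h.p. Their sum is at most
$$4\|\Lambda_X\|_{L_4}^2\,\Big\|\sum_iw(t(\cdot-x_i))\Big\|_{L_2}.$$
The first factor is bounded by (8). At each $x$, the terms $w(t(x-x_i))$ are independent with first and second moments $O(1/N)$. So the second factor has a bounded second moment, and Markov's inequality gives the claim about $G$.

Let $f$ be the orthogonal projection of $u$ onto $\mathcal T_t$, and put $v=u-f$. In the weighted discrete inner product, $\tilde u-f$ is the projection of the vector $(y_i-f(x_i))_i$. Hence, on $G$,
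$$\|u-\tilde u\|_{L_2}^2=\|v\|_{L_2}^2+\|\tilde u-f\|_{L_2}^2\le\|v\|_{L_2}^2+2\sum_iW_i|v(x_i)|^2+2C\delta^2 .$$
A common translation of all points changes neither their joint law, nor the weights, nor $G$. Averaging over translations gives
$$\mathbb E\Big[\mathbf 1_G\sum_iW_i|v(x_i)|^2\Big]=\|v\|_{L_2}^2\,\mathbb E\Big[\mathbf 1_G\sum_iW_i\Big]\le C\|v\|_{L_2}^2.\qquad\square$$

Bounds of this type are known for independent points with logarithmic oversampling [9], and for dependently selected points with linear oversampling [10]. Theorem 7.1 gives one for trigonometric polynomials in $d\ge2$ variables at independent points, with any fixed oversampling factor greater than one.
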